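# Oracle thresholds that grow with the number of parameters in additive estimating equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $\kappa\ge2$ parameters, each additive in $D$ covariates and defined by a smooth, monotone system of estimating equations. The design density and the expected Jacobian are bounded and nondegenerate, but need not be smooth. Let the components have Hölder orders $s_1\le\dots\le s_D$. If the equations leave the Jacobian free, the $L_2$ minimax exponent of the $d$th component is
$$\min\Big\{\frac{s_d}{2s_d+1},\ \frac{(\kappa+1)s_1}{2s_1+\kappa},\ \frac{2s_1s_2}{s_1+s_2}\Big\},$$
except possibly when $d\ge3$ and $1/4<s_1<s_2<1/2$, where we determine it to within $0.012$. For such equations, with $s_2\ge1/2$ and $d\ge2$, the oracle property holds when $s_1$ exceeds $\kappa s_d/(2\kappa s_d+\kappa+1)$. Below this value no estimator has it, even for independent uniform covariates.

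*Keywords:* Additive models, Backfitting, Estimating equations, Minimax rates, Multiparameter models, Oracle property.

## 1 Introduction

Many regression models describe a response through several parameters, such as a location and a scale, and take each of them to be additive in the covariates. One would like to estimate every component as well as an oracle who knows the others.

Claeskens and Aerts (2000) studied this question for general estimating equations. In one-parameter additive models they found that the bias of local polynomial backfitting involves all components. Independence of the covariates does not help, because the expected Jacobian of the equations acts as a weight. They suggested undersmoothing as a remedy. For additive models with several parameters they formulated the equations and anticipated similar trouble. This leaves open whether the trouble belongs to backfitting or to the problem, and whether the number of parameters matters.

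For smooth components and designs much is known. Stone (1985) obtained univariate rates. Oracle results were proved for two-step methods by Linton (1997), Horowitz and Mammen (2004) and Horowitz, Klemelä and Mammen (2006), and for smooth backfitting by Mammen, Linton and Nielsen (1999), Yu, Park and Mammen (2008) and Lee, Mammen and Park (2012). Van de Geer and Muro (2014) allow unequal smoothness, and Ferrere, Gamboa and Loubes (2026) study the cost of unknown marginal densities. The closest result is due to Wahl (2014). For least squares with one parameter, and with no smoothness of the design, he shows that a component of order $s_d$ has the oracle rate in $L_2$ if the other components have order above $s_d/(2s_d+1)$.

We show that in general the answer depends on the number $\kappa$ of parameters. Suppose that the equations are smooth and monotone and leave the Jacobian free, in the sense of Section 2, and that only one covariate has components of order below $1/2$. For a twice differentiable target, the critical order is then $2\kappa/(5\kappa+1)$. This is $4/11$ for two parameters and $3/8$ for three, and it increases to Wahl's value $2/5$. The reason is that $\kappa+1$ neighbouring observations are needed to eliminate $\kappa$ rough curves when the Jacobian is unknown.

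Such groups of observations can be far less numerous than the coefficients that remain to be estimated. Our estimator therefore first learns, from the Jacobians, a small space that nearly contains the bias of undersmoothed backfitting. The groups are used only inside this space.

Section 2 gives the conditions and some examples. The estimator is constructed in Section 3. The lower bounds of Section 4 show that its exponent is optimal, outside the region named in the abstract.

## 2 Model and examples

We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^D$ and $D\ge2$. A known function $\psi(y;t)\in\mathbb R^\kappa$, $t\in\mathbb R^\kappa$, $\kappa\ge2$, defines the parameter. With $\Psi(x,t)=E[\psi(Y;t)|X=x]$, the model is
$$\Psi(x,\theta(x))=0,\qquad \theta(x)=\alpha+\theta_1(x_1)+\dots+\theta_D(x_D),\qquad \int_0^1\theta_d=0. \tag{1}$$
Write $J(x)=-\partial_t\Psi(x,\theta(x))$. Fix a compact convex set $\Theta$, constants $C_0>1$ and $C_{j,p}$, and orders $0<s_1\le\dots\le s_D$. The class $\mathcal P$ consists of all laws satisfying (1) and the following conditions.

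**(C1)** $X$ has a density $f$ with $1/C_0\le f\le C_0$.

**(C2)** $\theta_d$ has Hölder norm of order $s_d$ at most $C_0$, and $\theta(x)$ is at distance at least $1/C_0$ from the complement of $\Theta$.

**(C3)** $\psi$ is infinitely differentiable in $t$, and $E[\sup_{t\in\Theta}|\partial_t^j\psi(Y;t)|^p\,|X]\le C_{j,p}$ for all $j,p$.

**(C4)** $(t-\theta(x))^T\Psi(x,t)\le-|t-\theta(x)|^2/C_0$ for $t\in\Theta$.

In particular $u^TJ(x)u\ge|u|^2/C_0$. Neither $f$ nor $J$ has to be continuous.

Let $\|\cdot\|$ be the $L_2$ norm for Lebesgue measure, or the corresponding operator norm. The *minimax exponent* $r_d$ is the supremum of the $r$ for which some estimator satisfies
$$\sup_{P\in\mathcal P}P(\|\hat\theta_d-\theta_d\|>n^{-r})\to0 .$$

The lower bounds need one more condition, which says that the equations leave the Jacobian free.

**(R)** There are a law $Q$, a point $t_0\in\Theta$, a matrix $J_0$ and bounded functions $S_1,S_2$ with $Q$-mean zero, with the following property. For all small symmetric matrices $M$ and small vectors $v$, the law $dQ_{M,v}=\{1+\mathrm{tr}(MS_1)+v^TS_2\}dQ$ has a root with which it is allowed as a conditional law by (C2)–(C4), and
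$$\int\psi(\cdot;t_0)\,dQ_{M,v}=v,\qquad-\int\partial_t\psi(\cdot;t_0)\,dQ_{M,0}=J_0+M .$$

Suppose that $Q$ has root $t_0$ and satisfies the conditions with room to spare in the constants. Then (R) holds if $1$, $\psi_k(\cdot;t_0)$ and $\partial_l\psi_k(\cdot;t_0)$ are linearly independent under $Q$, where only $k\le l$ is listed if $\psi$ is a gradient. Indeed, linearly independent integrable functions have bounded dual functions.

*Example 1: Location and scale.* Let $\psi$ be the gradient of the robust working log likelihood $\log t_2-\log\cosh(t_2y-t_1)$, which is concave. Let $Q$ be the hyperbolic secant law and $t_0=(0,1)$. The six functions above span the same space as $1$, $\tanh y$, $y\tanh y$ and $y^j/\cosh^2y$, $j=0,1,2$. So (R) holds for suitable $\Theta$ and constants.

*Example 2: Additive coefficients.* Let $Y=(Z,Y_0)$ and $\psi=Z(Y_0-Z^Tt)$. Then $\theta(x)$ is the coefficient of the best linear predictor of $Y_0$ from $Z\in\mathbb R^\kappa$, given $X=x$. A standard normal $Q$ gives (R), for any $\kappa$.

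*Example 3: Multi-stage equations.* Suppose that $-\partial_t\Psi$ is triangular throughout $\Theta$, with a diagonal that is positive and bounded away from zero. Then (C4) holds after the rows are multiplied by suitable constants. Section 3 applies to such systems, although (R) fails.

## 3 Estimation

Put $w_d=s_d/(2s_d+1)$ and
$$\gamma_1=\frac{(\kappa+1)s_1}{2s_1+\kappa},\qquad\gamma_2=\frac{2s_1s_2}{s_1+s_2},\qquad\gamma_3=\frac{(4s_1+1)s_2}{4s_2+1},\qquad\gamma=\min_j\gamma_j .$$
All three are at least $\min(s_1,1/2)$. If $s_1<1/2\le s_2$, then $\gamma=\gamma_1$, because
$$\gamma_2\ge\frac{2s_1}{2s_1+1}\ge\gamma_1,\qquad\gamma_3\ge\frac{4s_1+1}6\ge\frac{3s_1}{2s_1+2}\ge\gamma_1. \tag{2}$$

To describe the oracle, let $K\ge0$ be a Lipschitz kernel supported on $[-1,1]$ with $K(0)>0$, and let $h\asymp n^{-1/(2s_d+1)}$. For $x_0\in[0,1]$, let $U$ be the vector of powers $((x_d-x_0)/h)^j$, $0\le j<s_d$. Put $k_0=K_h(x_d-x_0)U$ and $\Gamma=E[k_0U^T\otimes J]$. Let $\pi_0$ be the Taylor polynomial of $\theta_d$ at $x_0$, of the same degree. Define $\mathcal O_d(x_0)$ as the first $\kappa$ coordinates of
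$$\Gamma^{-1}\Big[\frac1n\sum_{i=1}^nk_0(X_i)\otimes\psi(Y_i;\theta(X_i))+E\{k_0\otimes J(\theta_d-\pi_0)\}\Big].$$
This is the usual first order error of the local estimating equations (Carroll, Ruppert and Welsh, 1998) when $\alpha$ and the other components are known. Its norm is $O_P(n^{-w_d})$. We say that the *oracle property* holds if some estimator satisfies $\|\hat\theta_d-\theta_d-\mathcal O_d\|=o_P(n^{-w_d})$ uniformly over $\mathcal P$.

**Theorem 1** *Let $\kappa\ge2$ and assume (C1)–(C4). Then $r_d\ge\min(w_d,\gamma)$ for every $d$. If $w_d<\gamma$, the oracle property holds for $\theta_d$.*

The proof occupies the rest of this section. Fix a small $\varepsilon>0$. We write $A\lesssim B$ if $A\le n^{C\varepsilon}B$ outside an event of polynomially small probability, uniformly over $\mathcal P$, with $C$ independent of $\varepsilon$. Each step uses fresh subsamples of size $N=\lfloor ne^{-\sqrt{\log n}}\rfloor$. Their number is bounded by a power of $\log n$, so together they contain $o(n)$ observations.

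### 3.1 Undersmoothed backfitting

For $l$ a power of two, divide $[0,1]$ into $l$ equal cells. Let $V_{d,l}$ be the space of $\mathbb R^\kappa$-valued functions of $x_d$ that are constant on cells, and let $\Pi_{d,l}$ be the orthogonal projection onto it. Choose $m_d\le n^{1-\varepsilon}$, growing polynomially. Let $\Pi$ be the projection onto $V=\sum_dV_{d,m_d}$ and write $\Pi_d=\Pi_{d,m_d}$. Since $\Pi g=\sum_d\Pi_dg-(D-1)\int g$, this projection is bounded in supremum norm, and
$$\|\theta-\Pi\theta\|_\infty\le Ca_n,\qquad a_n=\max_dm_d^{-\min(s_d,1)} .$$

We start from a crude pilot $\theta^0$. Divide $[0,1]^D$ into about $\sqrt N$ equal cubes. On each cube, minimize $|\sum\psi(Y_i;t)|$ over a $1/n$-net of $\Theta$. By Rosenthal's inequality and a union bound, the normalized sums are uniformly within $n^{-1/8}$ of the cube averages of $f\Psi(\cdot,t)$. By (C2) and (C4), it follows that $\|\theta^0-\theta\|_\infty\le n^{-c}$ for some $c>0$, outside an event of polynomially small probability. We condition on such a pilot, and decrease $c$ so that $a_n\le n^{-c}$.

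Call a random function or signed measure $\hat F$ *white* if, for every fixed $p\ge2$ and all bounded $G$,
$$\Big(E\Big|\int G\,d(\hat F-E\hat F)\Big|^p\Big)^{1/p}\le n^{o(1)}\big(n^{-1/2}\|G\|+n^{-1+1/p}\|G\|_p\big). \tag{3}$$
Vectors and matrices are treated entrywise. The second term can be dropped if $p=2$ or $\|G\|_\infty\le C\sqrt n\|G\|$, and hence for $G\in V$. For a white $Z\in V$ it can always be dropped, on replacing $G$ by $\Pi G$. Testing against cell indicators then shows that every $L_p$ norm of $\|Z-EZ\|_\infty$ is at most $n^{-\varepsilon/2+o(1)}$.

To remove the bias caused by the nonlinearity of $\psi$, we insert independent copies in a Taylor expansion. This device is familiar from the estimation of functionals; see Robins et al. (2008) and Koltchinskii and Li (2023). Let $Z\in V$ be a white estimator whose mean $\mu$ satisfies $\|\mu-\theta\|_\infty=O(n^{-c})$. Fix an integer $k\ge2/c$. With independent copies $Z^1,\dots,Z^{2k}$ and a fresh subsample, put
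$$R_i=\sum_{j=0}^k\frac1{j!}\partial_t^j\psi(Y_i;\theta^0)[Z^1-\theta^0,\dots,Z^j-\theta^0],$$
$$A_i=-\sum_{j=0}^k\frac1{j!}\partial_t^{j+1}\psi(Y_i;\theta^0)[Z^{k+1}-\theta^0,\dots,Z^{k+j}-\theta^0,\,\cdot\,],$$
all functions being evaluated at $X_i$. We call the pair $\hat F=N^{-1}\sum R_i\delta_{X_i}$, $\hat W=N^{-1}\sum A_i\delta_{X_i}$ a *batch*. Let $F$ and $W$ be the densities of the two means.

**Lemma 1** *A batch is white. Uniformly in $x$,*
$$W=fJ+O(\|\theta-\mu\|_\infty+n^{-2}),\qquad F=W(\theta-\mu)+O(\|\theta-\mu\|_\infty^2+n^{-2}).$$

*Proof.* By independence and Taylor's theorem, $F=f\Psi(\cdot,\mu)+O(n^{-2})$ and $W=-f\partial_t\Psi(\cdot,\mu)+O(n^{-2})$. The expansions now follow from (1).

Given the copies, Rosenthal's inequality gives (3) for the deviation from the conditional mean. That mean is a sum of multilinear terms in the copies, with bounded coefficients. Replace the copies by $\mu$ one at a time. Each replacement contributes $\int G'(Z^j-\mu)$, where $G'$ is independent of $Z^j$ and $\|G'\|/\|G\|$ has bounded moments. Whiteness of $Z$ completes the proof. □

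**Lemma 2** *There is a white estimator $Z\in V$ such that $\zeta=\theta-EZ$ and the associated batches satisfy*
$$\|\zeta\|_\infty\le Ca_n,\qquad\|\Pi W\zeta\|_\infty+\|F-W\zeta\|_\infty\le Ca_n^2 .$$

*Proof.* Start with $Z=\Pi\theta^0$. We describe one step of local scoring.

The current $W$ is bounded, and its symmetric part is uniformly positive definite. For a small fixed $\tau$, the operator $T=I-\tau\Pi W$ on $V$ therefore has norm at most some $\lambda_0<1$. For $v\in V$ the function $v-\Pi_dv$ does not depend on $x_d$. Hence, uniformly,
$$\Pi_dTv=(I-\tau W_d)\Pi_dv+O(\|v\|),$$
where $W_d$ is the matrix of averages of $W$ over the cells of $x_d$, and $|I-\tau W_d|\le\lambda_0$. So the powers of $T$ decay geometrically in supremum norm too. In particular $\Pi W$ has an inverse on $V$ that is bounded in that norm.

With independent batches, run the backfitting iteration
$$v_0=0,\qquad v_{j+1}=v_j+\tau\Pi(\hat F_j-\hat W_jv_j),$$
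for $L=\lceil\log^2n\rceil$ steps. The $Ev_j$ are uniformly bounded, $Ev_L=(\Pi W)^{-1}\Pi F+O(n^{-2})$, and
$$v_j-Ev_j=\tau\sum_{i<j}T^{j-1-i}\Pi\{\hat F_i-F-(\hat W_i-W)v_i\}.$$
Let $M_j$ be the $L_p$ norm of $\|v_j\|_\infty$. For $g\in V$, apply (3) to each summand, conditionally on $v_i$. The $L_p$ norm of $\langle g,v_j-Ev_j\rangle$ is then at most
$$n^{-1/2+o(1)}\|g\|(1+\max_{i<j}M_i).$$
Cell indicators and a union bound give $M_j\le C+n^{1/p-\varepsilon/2+o(1)}(1+\max_{i<j}M_i)$. Thus the $M_j$ are bounded for every $p>2/\varepsilon$, and $v_L$ is white.

Put $Z^+=Z+v_L$, with mean $\mu^+$. By Lemma 1,
$$\|\Pi W(\theta-\mu^+)\|_\infty\le C(\|\theta-\mu\|_\infty^2+n^{-2}),$$
and therefore $\|\theta-\mu^+\|_\infty\le C(a_n+\|\theta-\mu\|_\infty^2)$. After a bounded number of steps the bias is $O(a_n)$. One further step gives the lemma, since it changes $W$ by $O(a_n)$ only. □

From now on all batches are built from this $Z$.

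### 3.2 Locating the bias

In this subsection and the next, $s=s_1<1/2$, $s<r<\gamma$ and $\Delta=n^{-r}$. Note that $r<\gamma_1<3s/2$. By (2) we may replace $s_2$ by $\min(s_2,1/2)$. Take $m_1\asymp n^{1-\varepsilon}$ and $m_d=m\asymp n^{r/s_2}$ for $d\ge2$. This is allowed because $r<\gamma_2\le s_2$.

Write $\zeta=\zeta_1+\dots+\zeta_D$, with the constant included in $\zeta_1$. For $d\ge2$ put $\bar\zeta_d=\Pi_d\zeta_d$. Then
$$\|\zeta\|_\infty\lesssim n^{-s},\qquad\|\zeta_d-\bar\zeta_d\|_\infty+\|\Pi W\zeta\|_\infty+\|F-W\zeta\|_\infty\lesssim\Delta. \tag{4}$$

A *level* is a power of two between $l_0\asymp n$, $l_0\ge n$, and $l_*\asymp\Delta^{-1/s}$. Put
$$q_l=\lceil(l^{-s}/\Delta)^2\rceil,\qquad q=q_{l_0}\asymp n^{2r-2s},\qquad N_l=n^{\kappa+1}/l^\kappa .$$
At every level, $ml\le n^2$ and
$$l^{-s}(ml/n^2)^{1/4}\le C\Delta,\qquad q_l/N_l\le C\Delta^2. \tag{5}$$
It suffices to check the extreme levels. The first inequality holds at $l_0$ because $r<\gamma_3$, and at $l_*$ because $r<\gamma_2$. The second is hardest at $l_*$, where it follows from $r<\gamma_1$.

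Call a function $u$ of $x_{d'}$ *$l$-small* if $\|u\|\lesssim l^{-s}$ and $\|u-\Pi_{d',l'}u\|\lesssim l'^{-s}$ at all levels $l'\ge l$.

**Lemma 3** *For each $d\ge2$ and each level $l$, one can compute a space $\mathcal U_{d,l}\subset V_{d,m}$ of dimension $\lesssim q_l$ such that*
$$\mathrm{dist}(\Pi_dWu,\ \mathcal U_{d,l})\lesssim\Delta$$
*for every $l$-small function $u$ of a covariate other than $x_d$.*

The proof uses the Hilbert–Schmidt property of the cross operators, which is also central in Wahl (2014). The way we estimate their singular vectors is related to the method of Florescu and Perkins (2016) for sparse bipartite graphs. We need the following inequality of Tropp (2016). If $B=\sum B_i$ is a sum of independent centred square random matrices of order $j\ge2$, then
$$E\|B\|^2\le C\log j\,\max(\|EBB^T\|,\|EB^TB\|)+C\log^2j\;E\max_i\|B_i\|^2. \tag{6}$$

*Proof.* Fix $d'\ne d$ and let $T=\Pi_dW\Pi_{d',l}$. Its kernel is bounded, so $\mathrm{tr}(TT^*)\le C$. Two independent batches give estimators $\hat T$ and $\hat T'$. In orthonormal coordinates, their blocks are $\sqrt{ml}/N$ times the sum of the $A_i$ in a pair of cells. We claim that
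$$\|\hat T\hat T'^*-TT^*\|\lesssim\sqrt{ml}/n. \tag{7}$$

Let $\tilde T$ be the mean of $\hat T$ given the copies of $Z$. The difference in (7) equals
$$(\hat T-\tilde T)\hat T'^*+\tilde T(\hat T'-T)^*+(\tilde T-T)T^* .$$
Apply (3) with $p=2$ to each entry of the last two terms. Since $T$ and $\tilde T$ have Hilbert–Schmidt norm $\lesssim1$, both terms have squared Hilbert–Schmidt norm $\lesssim m/n\le ml/n^2$.

For the first term, note that the sum of the $|A_i|$ is $\lesssim1$ in every cell of $x_{d'}$ and $\lesssim n/m$ in every cell of $x_d$. Hence the columns of $\hat T'$ have norm $\lesssim\sqrt{ml}/n$, and Schur's test gives $\|\hat T'\|^2\lesssim l/n$. Given $\hat T'$ and the copies, the first term is a sum of $N$ independent centred matrices. By (C1), both variance terms in (6) are $\lesssim m\|\hat T'\|^2/n\lesssim ml/n^2$. By the column bound, the expected largest squared norm of a summand is $\lesssim(ml/n^2)^2$. This proves (7).

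Let $P$ project onto the leading $q_l$ left singular vectors of $\hat T\hat T'^*$, or onto all of them if there are fewer. Weyl's inequality gives
$$\|(I-P)T\|^2\le C/q_l+2\|\hat T\hat T'^*-TT^*\|.$$
By (5) and (7), $l^{-s}\|(I-P)T\|\lesssim\Delta$. Let $\mathcal U_{d,l}$ be the sum of the ranges of these projections over all $d'\ne d$ and all levels $l'\ge l$. An $l$-small $u$ is a sum of functions in $V_{d',l'}$ of norm $\lesssim l'^{-s}$, one for each $l'\ge l$, and a remainder of norm $\lesssim\Delta$. The lemma follows. □

For a space with orthonormal basis $(e_i)$, call $\lambda(x)=\sum_i|e_i(x)|^2$ its *leverage*. This does not depend on the basis.

**Lemma 4** *For each $d\ge2$ one can compute a space $\mathcal E_d\subset V_{d,m}$ of centred functions, with dimension $\lesssim q$ and leverage $\lesssim q^2$, such that $\mathrm{dist}(\bar\zeta_d,\mathcal E_d)\lesssim\Delta$.*

*Proof.* By (4), up to an error $\lesssim\Delta$,
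$$W_d\bar\zeta_d=-\Pi_dW\zeta_1-\sum_{d'\ne1,d}\Pi_dW\bar\zeta_{d'} .$$
The functions $\zeta_1$ and $\bar\zeta_{d'}$ are $l_0$-small, so $W_d\bar\zeta_d$ is at distance $\lesssim\Delta$ from $\mathcal U_{d,l_0}$. A fresh batch gives $\hat W_d$ with $\|\hat W_d-W_d\|_\infty\lesssim\sqrt{m/n}$, and $n^{-s}\sqrt{m/n}\le C\Delta$ by (5). Let $\mathcal E^0$ consist of the centred versions of the functions in $\hat W_d^{-1}\mathcal U_{d,l_0}$. Then some $v\in\mathcal E^0$ has $\|v-\bar\zeta_d\|\lesssim\Delta$.

It remains to control the leverage. Let $B$ be the union of the $\lceil m/q\rceil$ cells where the leverage of $\mathcal E^0$ is largest. Let $\mathcal A$ be the orthogonal projection that replaces a function on $B$ by its average over $B$. It preserves centring. Choose an orthonormal basis $(e_i)$ of $\mathcal E^0$ for which the $\mathcal Ae_i$ are orthogonal. Since $|B|\ge1/q$, the inequalities of Markov and Jensen give $\sum|\mathcal Ae_i|^2\le q\dim\mathcal E^0$. Let $\mathcal E_d$ be the span of those $\mathcal Ae_i$ with $\|\mathcal Ae_i\|^2\ge1/2$. It has the required leverage.

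Either $\mathcal A$ is the identity on $V_{d,m}$, or $|B|\le2/q$. In both cases $\|(I-\mathcal A)\bar\zeta_d\|\lesssim n^{-s}/\sqrt q\le C\Delta$, and so $\|(I-\mathcal A)v\|\lesssim\Delta$. The part $v^-$ of $v$ along the discarded $e_i$ satisfies $\|v^-\|^2\le2\|(I-\mathcal A)v\|^2$. Thus $\mathcal A(v-v^-)\in\mathcal E_d$ is at distance $\lesssim\Delta$ from $\bar\zeta_d$. □

### 3.3 Removing the bias

Differences within close pairs are a known way to eliminate one rough function; see Robins et al. (2008) and Dobriban et al. (2026). For a system we use determinants of order $\kappa+1$.

**Lemma 5** *There are estimators with $\|\hat\zeta_d-\zeta_d\|\lesssim\Delta$ for all $d\ge2$.*

*Proof.* Condition on the spaces of Lemmas 3 and 4. Let $\mathcal E$ be the orthogonal sum of the $\mathcal E_d$, with projection $P_{\mathcal E}$ and leverage $\lambda$. Put $\zeta_{\mathcal E}=P_{\mathcal E}\sum_{d\ge2}\bar\zeta_d$. It suffices to estimate $\zeta_{\mathcal E}$.

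*The equations.* Fix a level $l$. For each of the $l$ cells $c$ of $x_1$, let $[\,\cdot\,]_c$ denote the Lebesgue average over $c\times[0,1]^{D-1}$. For $g\in\mathcal E$ and a vector function $H$, put
$$\mathcal D_l(g,H)=\frac1l\sum_c\det\begin{pmatrix}[g^TH]_c&[g^TW]_c\\ [H]_c&[W]_c\end{pmatrix}=\frac1l\sum_c\det[W]_c\;\big[g^T(H-W[W]_c^{-1}[H]_c)\big]_c .$$
This is a bounded bilinear form, and $\det[W]_c$ is bounded below by a positive constant.

Define $L_l$ on $\mathcal E$ by $\langle g,L_lv\rangle=\mathcal D_l(g,Wv)$. With $v_c=[W]_c^{-1}[Wv]_c$ we have $[W(v-v_c)]_c=0$. Since $v$ is centred and does not depend on $x_1$,
$$[v^TW(v-v_c)]_c=[(v-v_c)^TW(v-v_c)]_c\ge\|v\|^2/C .$$
Hence $\|L_l^{-1}\|\le C$.

Define $y_l\in\mathcal E$ by $\langle g,y_l\rangle=\mathcal D_l(g,F)$. By (4) and Lemma 4,
$$\|y_l-L_l\zeta_{\mathcal E}-P_{\mathcal E}Wu_l\|\lesssim\Delta, \tag{8}$$
where $u_l=\det[W]_c\,(\zeta_1-[W]_c^{-1}[W\zeta_1]_c)$ on cell $c$. On each cell $\zeta_1-\theta_1$ is constant. Therefore $u_l$ is an $l$-small function of $x_1$.

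*Their estimation.* Estimate the $\kappa+1$ columns of each determinant from independent batches. This gives unbiased estimators $\hat L_l$ and $\hat y_l$, which we take to be independent.

After expanding the determinant, each term has the form $l^\kappa\sum_c\prod_{i=0}^\kappa\int_cG_i\,d\hat M_i$. Here the $\hat M_i$ are independent white measures with bounded mean densities, and the $G_i$ do not depend on $x_1$. By (3), the covariance matrix of $(\int_cG_i\,d\hat M_i)_c$ is at most $n^{o(1)}\|G_i\|^2/(nl)$ times the identity. Split each factor into its mean and its deviation. By the Schur product theorem, a term with $j\ge1$ deviations has variance
$$\lesssim l^{2\kappa+1}\,l^{-2(\kappa+1-j)}(nl)^{-j}\prod_i\|G_i\|^2=\frac{l^{j-1}}{n^j}\prod_i\|G_i\|^2\le\frac1{N_l}\prod_i\|G_i\|^2 .$$
Consequently
$$\mathrm{Var}\langle g,\hat y_l\rangle\lesssim\frac{\|g\|^2}{N_l},\qquad\mathrm{Var}\langle g,\hat L_lv\rangle\lesssim\frac{\int|g|^2|v|^2+\|g\|^2\|v\|^2}{N_l}. \tag{9}$$
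Sum the second bound over a basis, using $1/N_l\le C\Delta^2$, $\lambda\lesssim q^2$ and $\int\lambda\lesssim q$. Since $\zeta_{\mathcal E}$ is at distance $\lesssim\Delta$ from a function of supremum norm $\lesssim n^{-s}$, we obtain
$$\|\hat L_l-L_l\|^2\lesssim\Delta^2q^3\asymp n^{4r-6s},\qquad\|(\hat L_l-L_l)\zeta_{\mathcal E}\|^2\lesssim\Delta^2(qn^{-2s}+q^2\Delta^2)\le C\Delta^2 .$$
As $r<3s/2$, the inverses $\hat L_l^{-1}$ are bounded with high probability when $\varepsilon$ is small.

*Combining the levels.* Define the decreasing spaces
$$\mathcal H_{l_0/2}=\mathcal E,\qquad\mathcal H_l=\sum_{l\le l'<l_*}\ \sum_{d\ge2}\hat L_{l'}^{-1}P_{\mathcal E}\,\mathcal U_{d,l'},$$
so that $\mathcal H_{l_*}=\{0\}$. By (8) and Lemma 3, the vector $\hat L_l^{-1}y_l-\zeta_{\mathcal E}$ is at distance $\lesssim\Delta$ from $\mathcal H_l$. At $l=l_*$ this holds because $\|u_l\|\lesssim\Delta$.

Let $P_l$ project onto $\mathcal H_{l/2}\ominus\mathcal H_l$. These projections add up to the identity on $\mathcal E$, and $P_l$ has rank $\lesssim q_l$. Put $\hat\zeta=\sum_lP_l\hat L_l^{-1}\hat y_l$. By (9) and (5),
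$$\|\hat\zeta-\zeta_{\mathcal E}\|\lesssim\Delta+\sum_l(q_l/N_l)^{1/2}\lesssim\Delta .$$
The components of $\hat\zeta$ are the required estimators. □

### 3.4 The final smoothing step

*Proof of Theorem 1.* In this proof a subscript $d$ denotes the centred $d$th component.

If $w_d<s_1$ or $\gamma\le s_1$, take all $m_j\asymp n^{1-\varepsilon}$ and $\hat\zeta_d=0$. Otherwise $s_1<1/2$ and $d\ge2$, and we use Lemma 5 with $r$ close to $\gamma$. In both cases
$$Z_d+\hat\zeta_d=\theta_d+(Z_d-\mu_d)+(\hat\zeta_d-\zeta_d),$$
where the middle term is white. Project onto piecewise polynomials of degree $\lceil s_d\rceil-1$ on about $1/h$ equal intervals. The error is $\lesssim h^{s_d}+(nh)^{-1/2}+\|\hat\zeta_d-\zeta_d\|$. As $\varepsilon$ is arbitrary, $r_d\ge\min(w_d,\gamma)$.

Now let $w_d<\gamma$. We can then arrange that $\|\hat\zeta_d-\zeta_d\|+a_n^2=o_P(n^{-w_d})$ and $m_dh\to\infty$. Form a last batch from the $n-o(n)$ unused observations, with $N$ replaced by their number. Let $\bar k_0$ consist of the cell averages of $k_0$. Solve the linear equations
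$$\int\bar k_0\otimes\Big[d\hat F+d\hat W\Big\{Z^1_d+\hat\zeta_d-\sum_j\beta_jU_j\Big\}\Big]=0,$$
where $Z^1$ is the first copy in the batch, and set $\hat\theta_d(x_0)=\beta_0$.

By (3) and a union bound over a fine grid, the matrix $\hat\Gamma$ of this system equals $\Gamma+o_P(1)$ uniformly in $x_0$. Moreover $\Gamma^{-1}$ is bounded. The error $\hat\theta_d(x_0)-\theta_d(x_0)$ is the first block of
$$\hat\Gamma^{-1}\int\bar k_0\otimes\big[d\hat F+d\hat W\{(Z_d^1-\mu_d)+(\hat\zeta_d-\zeta_d)+(\theta_d-\pi_0)\}\big]. \tag{10}$$
Call a term negligible if its $L_2$ norm in $x_0$ is $o_P(n^{-w_d})$.

The function in braces is independent of $\hat W$, and each of its three parts is polynomially small. By (3), replacing $d\hat W$ by $W\,dx$ has a negligible effect. The term with $\hat\zeta_d-\zeta_d$ is then negligible by Young's inequality.

Let $\tilde F$ be the mean density of $\hat F$ given the copies. The conditional mean square of $R_i-\psi(Y_i;\theta(X_i))$ tends to zero uniformly. So $\int\bar k_0\otimes(d\hat F-\tilde Fdx)$ differs negligibly from the stochastic part of $\mathcal O_d$.

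The replacement argument of Lemma 1 gives $\tilde F=F-W(Z^1-\mu)$, plus terms in which some $Z^j-\mu$ is multiplied by an independent, polynomially small factor. These terms are negligible by (3). Also $\int\bar k_0\otimes F=O(a_n^2)$ by Lemma 2.

Apart from the bias of the oracle, what remains of the integral in (10) is
$$-\int\bar k_0\otimes W\{(Z^1-\mu)-(Z^1_d-\mu_d)\}\,dx .$$
The function in braces is the average of $Z^1-\mu$ over $x_d$. We are thus testing $Z^1-\mu$ against the bounded function $\int\bar k_0\otimes W\,dx_d$. The result is of order $n^{-1/2+o(1)}$, which is negligible. Finally $\bar k_0$ may be replaced by $k_0$, because $m_dh\to\infty$. □

## 4 Lower bounds

**Theorem 2** *Let $\kappa\ge2$ and assume (R). Then $r_d\le\min(w_d,\gamma_1,\gamma_2)$. The bound $\min(w_d,\gamma_1)$ remains valid when $X$ is known to be uniform on $[0,1]^D$.*

**Corollary** *Let $\kappa\ge2$ and assume (C1)–(C4) and (R).*

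*(i) Unless $d\ge3$ and $1/4<s_1<s_2<1/2$, we have $r_d=\min(w_d,\gamma_1,\gamma_2)$. In the excepted region, $r_d$ falls short of this value by less than $0.012$.*

*(ii) Let $s_2\ge1/2$ and $d\ge2$. The oracle property holds for $\theta_d$ if*
$$s_1>\frac{\kappa s_d}{2\kappa s_d+\kappa+1}.$$
*Under the opposite strict inequality no estimator attains even the oracle rate, also when $X$ is known to be uniform.*

*Proof of the Corollary.* We have
$$\gamma_2-\gamma_3=\frac{s_2(4s_1-1)(s_2-s_1)}{(s_1+s_2)(4s_2+1)}.$$
So $\gamma_3$ is irrelevant if $s_1\le1/4$ or $s_1=s_2$. It is irrelevant if $s_2\ge1/2$, by (2) and the sentence preceding it. If $s_1>1/4$, then $\gamma_3>w_2$, which covers $d\le2$. In the excepted region the displayed difference increases with $s_2$. At $s_2=1/2$ it is largest for $1/s_1=1+\sqrt3$, where it is below $0.012$. For (ii), the stated inequality is equivalent to $\gamma_1>w_d$. □

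We turn to the proof of Theorem 2, and take $t_0=0$. The integral $\int\psi(\cdot;t)dQ_{M,v}$ is affine in $(M,v)$ and equals $v$ at $t=0$. For $t$ near zero it therefore vanishes for exactly one $v=v(t,M)$. This function is smooth in $t$ and affine in $M$, with
$$v(0,M)=0,\qquad\partial_tv(0,M)=J_0+M. \tag{11}$$
Given small functions $\theta(x)$ and $M(x)$, we draw $Y$ from $Q_{M(x),\,v(\theta(x),M(x))}$.

With $M=0$, the Kullback–Leibler divergence between the laws with roots $t$ and $t'$ is $O(|t-t'|^2)$. The standard univariate argument (Tsybakov, 2009, Section 2.6) then gives $r_d\le w_d$, with a uniform design. This proves the theorem if $d=1$ or $s_1\ge1/2$.

From now on $d\ge2$ and $s_1<1/2$. Let $e$ be a unit vector, $b(x)=x_d-1/2$ and $\sigma=n^{-\varepsilon}$.

### 4.1 One rough covariate

We match moments of the Jacobian and the parameter jointly. Aronow and Lopatto (2026) use moment matching of this general kind for variance estimation under a rough design. Here the number of moments that can be matched comes from the following variant of a classical fact about determinantal varieties.

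**Lemma 6** *Let $J_\nu$ be finitely many fixed $\kappa\times\kappa$ matrices, and let $M_\nu$ be variable symmetric matrices. No nonzero polynomial of degree at most $\kappa$ in $(M_\nu,B_\nu)_\nu$ vanishes identically under the substitution $B_\nu=(J_\nu+M_\nu)\xi$, $\xi\in\mathbb R^\kappa$.*

*Proof.* Suppose that a polynomial of degree $j$, $1\le j\le\kappa$, does vanish. Scale the $M_\nu$ to infinity. The leading homogeneous part then vanishes on each linear space $\Lambda_\xi=\{(M_\nu,M_\nu\xi)_\nu\}$. So its symmetric $j$-linear form vanishes on $\Lambda_\xi^j$.

Take $j$ arguments, the $i$th equal to $(u_iu_i^T,y_iu_i)$ in one position $\nu_i$ and zero elsewhere. If $u_1,\dots,u_j$ are linearly independent, we can solve $u_i^T\xi=y_i$, and then all the arguments lie in $\Lambda_\xi$. By continuity the form vanishes for all $u_i$ and $y_i$. Such arguments span the whole space, so the form is zero, a contradiction. □

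*Proof that $r_d\le\gamma_1$.* Let $X$ be uniform. Take $r>\gamma_1$, $\Delta=n^{-r}$, $l=\l\,n^{r/s_1}/\log n\,\rfloor$ rounded down to an integer, and $2\varepsilon<r$. Then $n/l$ is polynomially small and
$$\Delta^2n^{\kappa+1}/l^\kappa\to0. \tag{12}$$
Fix $L$ with $\sigma^{L+1}\le1/n$.

*The construction.* Let $\phi_0,\dots,\phi_l$ be the hat functions in $x_1$ with knots $c/l$, so that $\sum\phi_c=1$. Put $z=(z_1,z_2)=(\sigma\{lx_1\},\sigma b(x))$, where $\{\cdot\}$ denotes the fractional part.

To each $c$ attach a vector $\xi_c\in[-1,1]^\kappa$ and a function $M_c$. On each half of the support of $\phi_c$, $M_c$ is a polynomial of degree $L$ in $z$, and elsewhere it is zero. Its coefficients $M_{c\nu}$ are symmetric matrices in a small fixed cube around zero. Put
$$M(x)=\sum_cM_c(x),\qquad\theta(x)=\Delta\sum_c\phi_c(x_1)(\xi_c+t_c\sigma z_2e),\qquad t_c=\pm1 .$$
If all $t_c$ have the same sign, the law belongs to $\mathcal P$ for large $n$, and $\theta_d=\pm\Delta\sigma^2be$.

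As a reference mixture take $t_c=(-1)^c$, with all $\xi_c$ and $M_{c\nu}$ independent and uniform. This mixture lies outside the model. We show that it is close to a mixture with all $t_c=1$. The same argument applies to $t_c=-1$.

*Matching moments.* Condition on the variables attached to even $c$. The supports for odd $c$, which we call blocks, have disjoint interiors and can be treated independently. Fix one, and drop the index $c$ from $\xi$, $t$, $\phi$ and $M_\nu$. On the block, $\theta=\Delta(\vartheta+\phi y)$, where $\vartheta$ is fixed and $y=\xi+t\sigma z_2e$. We have
$$v(\theta,M)=v(\Delta\vartheta,M)+\Delta\phi B^t,\qquad B^t=\int_0^1v'(\Delta\vartheta+u\Delta\phi y,M)\,y\,du ,$$
where $v'$ is the derivative in the first argument. So the $Q$-density of $Y$ is affine in $M_c(x)$ and $B^t(x)$, with bounded coefficients that do not depend on $\xi$, $(M_\nu)$ or $t$.

On each half of the block, $\Delta(\vartheta+u\phi y)$ is a polynomial in $z$ with coefficients $O(\Delta/\sigma)=O(\sigma)$. Expand $B^t$ in $z$ up to degree $L$. The remainder is $O(\sigma^{L+1})$. By (11) the coefficients are
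$$B^t_\nu=B_\nu+O(\sigma),\qquad B_\nu=(J_\nu+M_\nu)\xi ,$$
where the $J_\nu$ depend on the conditioning variables and range over a compact set.

Let $\mathbf m$ list the monomials of degree at most $\kappa$ in the free entries of $(M_\nu,B_\nu)_\nu$ that contain an entry of some $B_\nu$. Let $\mathbf m^t$ be the same list with $B^t_\nu$ in place of $B_\nu$. By Lemma 6 the entries of $\mathbf m$ are linearly independent polynomials in $\xi$ and $(M_\nu)$. They all vanish at $\xi=0$. Hence the entries of
$$\tilde{\mathbf m}=\mathbf m-E[\mathbf m|(M_\nu)]$$
are linearly independent as well. By compactness, $\Sigma=E\tilde{\mathbf m}\tilde{\mathbf m}^T$ has a uniformly bounded inverse. The linear system
$$E[(1+a^T\tilde{\mathbf m})\,\mathbf m^{+1}]=E\,\mathbf m^{-1}$$
for $a$ has matrix $\Sigma+O(\sigma)$, and its solution is $O(\sigma)$.

Change $t$ from $-1$ to $1$, and give $(\xi,(M_\nu))$ the density $1+a^T\tilde{\mathbf m}$ relative to the uniform law. This leaves the law of $(M_\nu)$ unchanged. It also preserves all moments of $(M_\nu,B^t_\nu)_\nu$ up to order $\kappa$.

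*Comparing the mixtures.* For a large fixed $j_0$, with probability tending to one no block contains more than $j_0$ design points. The two joint $Q$-densities of the responses in a block are then bounded below. They differ by $O(1/n)$ if the block has at most $\kappa$ points. In every case they differ by $O(\Delta)$, because $v(\theta,M)=O(\Delta)$ and the law of $M$ is unchanged.

The expected number of blocks with more than $\kappa$ points is $O(n^{\kappa+1}/l^\kappa)$. Squared Hellinger distances are subadditive over independent blocks. By (12), the total variation distance between the two mixtures tends to zero.

We have obtained two mixtures over $\mathcal P$ that are asymptotically indistinguishable, and whose values of $\theta_d$ are at distance of order $\Delta\sigma^2$. Thus $r_d\le r+2\varepsilon$. Let $\varepsilon\downarrow0$ and $r\downarrow\gamma_1$. □

### 4.2 Two rough covariates

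The last bound does not involve $\kappa$. We tilt the design by Mehler kernels so that the values of $\theta$ at the design points have a nearly symmetric law. Absorbing the normalizing constant of the design into the prior is a device also used by Aronow and Lopatto (2026).

*Proof that $r_d\le\gamma_2$.* By (2) we may assume $s_2<1/2$. Take $r>\gamma_2$ and $l_i=\lceil n^{r/s_i}\rceil$, $i=1,2$. Then $\chi=n^2/(l_1l_2)$ and $n/l_1$ are polynomially small. Fix $k$ with $n\chi^k\to0$, and then take $\varepsilon$ small.

*The construction.* Let $\phi(u)=2^{-1/2}\sin(\pi u/2)1\{|u|\le2\}$. Then $\sum_{c\in\mathbb Z}\phi^2(u-c)=1$ and $\int\phi=0$. For $j=1,\dots,k$ put $\rho_j=j\sigma$ and
$$\xi_j(x)=\sum_c\xi_{jc}\,\phi(l_1x_1-c),\qquad\eta_j(x)=\sum_c\eta_{jc}\,\phi(l_2x_2-c),$$
$$p(x)=\prod_{j=1}^k\exp\Big\{\frac{\xi_j^2}2-\frac{(\xi_j-\rho_j\eta_j-\rho_jb)^2}{2(1-\rho_j^2)}\Big\}.$$
Let $\Omega$ be the event that all the coefficients occurring in these sums have modulus at most $\sigma^{-1/4}$. On $\Omega$ the design density $f=p/\int p$ is uniformly $1+o(1)$. Give the coefficients a prior density proportional to $1_\Omega(\int p)^n$ relative to the standard normal law. Their conditional density given the design is then proportional to $1_\Omega\prod_ip(X_i)$.

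Choose Lagrange weights $\lambda_j=O(\sigma^{2-2k})$ such that $\sum_j\lambda_j\rho_j^{2i}=1$ for $0\le i<k$. Take $M=0$ and
$$\theta^\pm=\pm n^{-r}\sigma^{2k+1}\vartheta e,\qquad\vartheta=b-\sum_j\lambda_j(\xi_j/\rho_j-\eta_j/\rho_j^2).$$
On $\Omega$, both signs give laws in $\mathcal P$. Since $\int b\eta_j=O(\sigma^{-1/4}/l_2)$, we have, for $d=2$ as well as for $d\ge3$,
$$\langle\theta_d^\pm,be\rangle=\pm n^{-r}\sigma^{2k+1}(1/12+o(1)). \tag{13}$$

*The design.* For $i=1,2$, let $\Phi_i$ be the matrix of the values of $\phi(l_ix_i-c)$ at the design points. Write $K_i=\Phi_i\Phi_i^T=I+H_i$. Then $H_i$ has zero diagonal. It links only *$i$-neighbours*, that is, points whose $i$th coordinates are within $4/l_i$. Let $S$ be the set of points that have a 1-neighbour. With probability tending to one:

(a) every point has a bounded number of 1-neighbours;

(b) every $x_2$-interval of length $4/l_2$ contains a bounded number of points of $S$;

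(c) $(H_2H_1)^k=0$.

These follow by counting, since $f\le2$. Part (a) holds because $n/l_1$ is polynomially small. Given (a), a failure of (b) yields a large number $j$ of disjoint pairs of 1-neighbours, each with a member in the same interval. This has probability $O(l_2\chi^j)$.

A failure of (c) yields a walk of length $2k$ whose steps alternate between 2-neighbours and 1-neighbours. The expected number of such walks without a repeated point is $O(n\chi^k)$. A first repetition gives a cycle. If its length is odd, delete the point that has two steps of the same type, and double the radii. In either case we get an alternating cycle of length $2j$, $1\le j\le k$. The expected number of these is $O(\chi^j)$.

*The posterior.* Fix a design satisfying (a)–(c), and omit the factor $1_\Omega$. Different indices $j$ are then independent. For one of them, let $\mathbf x,\mathbf y$ be the coefficient vectors, and write $\xi=\Phi_1\mathbf x$ and $\eta=\Phi_2\mathbf y$. Up to a constant, minus twice the log density is
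$$|\mathbf x|^2+|\mathbf y|^2-|\xi|^2+\frac{|\xi-\rho\eta-\rho b|^2}{1-\rho^2}. \tag{14}$$

The rows of $\Phi_1$ outside $S$ are unit vectors whose supports meet no other row. Given the remaining variables, the corresponding coordinates $\xi_i$ are therefore independent $N(\rho\eta_i+\rho b_i,1-\rho^2)$. Integrate them out. By (a) and (b), what is left of (14) has linear coefficients $O(\rho)$, and its matrix differs from the identity by one with absolute row sums $O(\rho)$. So (14) defines a proper normal law under which all coefficients have bounded means and variances. It follows that restoring $1_\Omega$ changes the posterior by $o(1)$ in total variation.

The means $\bar\xi,\bar\eta$ come from the stationary point of (14). With $u=(\bar\xi-\rho\bar\eta-\rho b)/(1-\rho^2)$, they satisfy $\bar\xi=K_1(\bar\xi-u)$ and $\bar\eta=\rho K_2u$. Put $g=(\bar\xi-u)/\rho$. Then
$$\bar\xi=\rho K_1g,\qquad u=\rho H_1g,\qquad\bar\eta=\rho^2K_2H_1g .$$
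Substitution in the definition of $u$ gives $b=(I-\rho^2H_2H_1)g$. Since $K_1-K_2H_1=I-H_2H_1$, property (c) yields
$$\bar\xi/\rho-\bar\eta/\rho^2=(I-H_2H_1)\sum_{i<k}\rho^{2i}(H_2H_1)^ib .$$
Combining these vectors with the weights $\lambda_j$ gives $(I-(H_2H_1)^k)b=b$.

Thus, given the design, $(\vartheta(X_i))_{i\le n}$ is within $o(1)$ in total variation of a centred normal vector, and hence of its own negative. The design has the same law under both signs. The two mixtures are therefore asymptotically indistinguishable, and (13) gives $r_d\le r+(2k+1)\varepsilon$. Let $\varepsilon\downarrow0$ and then $r\downarrow\gamma_2$. This completes the proof of Theorem 2. □

## 5 Discussion

The difficulty that Claeskens and Aerts (2000) traced to the Jacobian can be separated into two parts. Under (C1)–(C4) and $w_d<\gamma$ it belongs to the method, since another estimator has the oracle expansion, with a leading smoothing bias determined by $\theta_d$ and the weights. Under (R) and $w_d>\gamma_1$ it belongs to the problem. Independence of the covariates does not remove it, and each additional parameter makes it worse.

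Our characterization is incomplete in two places. When $d\ge3$ and $1/4<s_1<s_2<1/2$, the bounds differ whenever $\gamma_3$ is the smallest of the four exponents, and we do not know the exact value. We also do not decide the oracle property at the threshold itself. Below the threshold, rates are determined only up to factors $n^{o(1)}$.

The results concern integrated error, with a common Hölder order for the $\kappa$ components of each covariate. The lower bound $\gamma_1$ relies on an unknown, rough Jacobian, and is not claimed for fully specified likelihoods or for triangular systems. Finally, the estimator uses the orders $s_d$ and extensive sample splitting. A data-driven version suitable for moderate samples remains to be developed.
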